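\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,mathtools,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}^{n-1}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\proj}{\operatorname{proj}}

\title{A short proof of the sharp radial dominance bound\\ via centering at the mean radius}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contador, P\'erez-Aros and Vilches showed that if $G$ grows along every ray at
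least as fast as a profile $\psi$, then the barycenter of $e^{-G/\delta}$ has
norm at most the mean radius of $e^{-\psi(\|\cdot\|)/\delta}$, and that this
constant is optimal. Their proof passes through a monotone likelihood ratio and
a stochastic ordering of radial laws. We obtain both the bound and its
optimality from one identity, whose integrand is nonpositive in general and
zero for cones. No auxiliary lemma is needed. The sharp rates for stochastic
proximal and projection estimators follow.
\end{abstract}

\section{Introduction}

The proximal mapping of Moreau \cite{Moreau} sends $x\in\R^n$ to the minimizer
$\prox_{\lambda f}(x)$ of
\[
F_x(y):=f(y)+\frac{1}{2\lambda}\|y-x\|^2 .
\]
When only values of $f$ are available, one can replace this minimization by an
average and use, for a small $\delta>0$, the estimator
\begin{equation}\label{eq:estimator}
m_\delta(x):=
\frac{\E_{Y\sim\mathcal N(x,\delta\lambda I)}\big[Ye^{-f(Y)/\delta}\big]}
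     {\E_{Y\sim\mathcal N(x,\delta\lambda I)}\big[e^{-f(Y)/\delta}\big]}
=\frac{\int_{\R^n}y\,e^{-F_x(y)/\delta}\,dy}{\int_{\R^n}e^{-F_x(y)/\delta}\,dy}.
\end{equation}
For the indicator function of a convex set, this is a conditional Gaussian mean
that approximates the metric projection.

Darbon and Langlois \cite{DL} studied \eqref{eq:estimator} as a posterior mean,
and it was developed as a zeroth-order method in \cite{OHF,TFHO}. For
$\rho$-weakly convex $f$ and $\mu=1/\lambda-\rho>0$, Morales, P\'erez-Aros and
Vilches \cite{MPV} bounded its error by $\sqrt{n\delta/\mu}$; see also
\cite{DL,DCF} for convex $f$. Contador, P\'erez-Aros and Vilches \cite{CPV}
then found the optimal bound,
$\sqrt{2\delta/\mu}\,\Gamma(\frac{n+1}{2})/\Gamma(\frac n2)$. They derive it
from their main result \cite[Theorem~4.1]{CPV}: if $G-\psi(\|\cdot\|)$ is
nondecreasing along rays and $Z$ has density proportional to $e^{-G/\delta}$,
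then $\|\E[Z]\|$ is at most the mean radius $a$ of
$e^{-\psi(\|\cdot\|)/\delta}$, and $a$ cannot be lowered.

The proof in \cite{CPV} is the only earlier one that we know. It computes the
density of $\|Z\|$ and shows that its ratio to a reference density is monotone.
It then integrates a two-variable inequality over $\{r_1<t<r_2\}$ to compare
the tails at each level $t$, and finally integrates the tails in $t$.
Optimality is a separate computation, based on the independence of radius and
direction on a cone and on the symmetry of a spherical cap.

We replace these steps by the identity
\begin{equation}\label{eq:intro}
\int_{\R^n}(\|z\|-a)\,e^{-G(z)/\delta}\,dz
=\int_{\Sph}\!\int_0^\infty (r-a)\big(h(r\omega)-h(a\omega)\big)\,
r^{n-1}e^{-\psi(r)/\delta}\,dr\,d\omega,
\end{equation}
where $h:=e^{-(G-\psi(\|\cdot\|))/\delta}$. This is the polar coordinate
formula, with a term $h(a\omega)$ inserted that integrates to zero by the
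definition of $a$.

Subtracting the value of a monotone function at the point where another factor
changes sign is a classical device. It gives a standard proof of Chebyshev's
inequality for monotone functions (see \cite{HLP} for the inequality), and it
is the simplest case of the sign-change arguments of Karlin and Novikoff
\cite{KN}. What we add is the observation that a single use of it, on each ray
and at the radius $a$, proves both the bound and its optimality. The extremal
cones, with the lower bound by the cosine of their half-angle, come from
\cite[Example~3.2]{MPV}. The integrability check and the reduction of the
proximal estimates to the abstract bound follow \cite{CPV}. Among related
radial comparisons, Lim and Luo \cite{LL} prove a Gaussian correlation
inequality for a centered ball and a convex set containing the origin, and
Bedin \cite[Lemma~2.2]{Bedin} compares a star-shaped set with its trace on one
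sphere in order to prove a multivariate Gauss inequality.

\subsection*{Our contributions}

\begin{itemize}
\item We prove all three assertions of \cite[Theorem~4.1]{CPV} directly,
without the law of $\|Z\|$, tail probabilities, or any quoted comparison
inequality.
\item We show that the argument applies to functions for which the stochastic
ordering used in \cite{CPV} is false.
\item We recover the sharp proximal and projection estimates of \cite{CPV},
with complete proofs.
\end{itemize}

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:dominance} recalls
radial dominance. The new proof is in Section~\ref{sec:main}, and
Section~\ref{sec:prox} contains the applications. We close with a few comments.

\section{Mathematical Preliminaries}\label{sec:prelim}

Fix $n\ge1$ and $\delta>0$. We write $\|\cdot\|$ for the Euclidean norm and
$d\omega$ for the surface measure on the unit sphere $\Sph$ (counting measure
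if $n=1$). Thus $dz=r^{n-1}\,dr\,d\omega$ in the polar coordinates $z=r\omega$.
The function $\iota_C$ equals $0$ on $C$ and $+\infty$ elsewhere, and
$e^{-\infty}=0$.

Let $G\colon\R^n\to\R\cup\{+\infty\}$ be a Borel function whose domain
$\dom G:=\{G<+\infty\}$ has positive Lebesgue measure. When the integrals
converge, we set
\begin{equation}\label{eq:gibbs}
d\mu_\delta(z):=\frac{e^{-G(z)/\delta}\,dz}{\int_{\R^n}e^{-G(y)/\delta}\,dy},
\qquad
\mathfrak m_\delta(G):=\E[Z],\quad Z\sim\mu_\delta .
\end{equation}
The condition on the domain says exactly that the denominator is nonzero. It is
imposed in \cite[Section~2]{CPV} and is implicit in \cite[Theorem~4.1]{CPV}.
Without it, for instance when $G=\iota_{\{0\}}$, there is no measure
$\mu_\delta$.

A function $g$ is $\rho$-weakly convex, with $\rho\ge0$, when
$g+\frac\rho2\|\cdot\|^2$ is convex. It is $\mu$-strongly convex, with $\mu>0$,
when $g-\frac\mu2\|\cdot\|^2$ is convex. A proper, lower semicontinuous,
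strongly convex function has exactly one minimizer. Hence $\prox_{\lambda f}$
is well defined for proper, lower semicontinuous, $\rho$-weakly convex $f$ and
$0<\lambda<1/\rho$, where $1/0=+\infty$.

\section{Radial Dominance Condition}\label{sec:dominance}

In this section, we recall the hypothesis introduced in \cite{CPV} and its
principal example.

\begin{definition}
An \emph{admissible profile} is a convex, nondecreasing, locally absolutely
continuous function $\psi\colon[0,\infty)\to[0,\infty)$ with $\psi(0)=0$ for
which
\[
w(r):=r^{n-1}e^{-\psi(r)/\delta}
\]
is integrable on $(0,\infty)$. We let $\widetilde R$ be a random variable on
$(0,\infty)$ with density proportional to $w$. A function
$G\colon\R^n\to\R\cup\{+\infty\}$ with $G(0)=0$ satisfies the \emph{radial
$\psi$-dominance condition} if
\begin{equation}\label{eq:dominance}
r\mapsto G(r\omega)-\psi(r)\quad\text{is nondecreasing on $[0,\infty)$ for each }
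\omega\in\Sph .
\end{equation}
\end{definition}

This is the condition $G(r_2\omega)-G(r_1\omega)\ge\psi(r_2)-\psi(r_1)$,
$r_1\le r_2$, of \cite{CPV}, written so that $\infty-\infty$ does not occur.
The next fact, \cite[Proposition~3.3]{CPV}, is needed only for the applications
in Section~\ref{sec:prox}.

\begin{proposition}\label{prop:convex}
A $\mu$-strongly convex function $G$ with $G\ge G(0)=0$ satisfies
\eqref{eq:dominance} for $\psi(r)=\frac\mu2r^2$.
\end{proposition}

\begin{proof}
The function $H:=G-\frac\mu2\|\cdot\|^2$ is convex and vanishes at $0$, so
\[
-\tfrac\mu2t^2\|z\|^2\le H(tz)\le tH(z)\qquad\text{for }0<t\le1 .
\]
Dividing by $t$ and letting $t\downarrow0$ gives $H(z)\ge0=H(0)$. The second
inequality then gives $H(tz)\le H(z)$.
\end{proof}

\section{Direct Proof of the Radial Dominance Bound}\label{sec:main}

In this section, we prove the main theorem of \cite{CPV}. The original
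statement also asks that $G$ be lower semicontinuous with a unique minimizer;
Borel measurability is enough.

\begin{theorem}\label{thm:main}
Let $\psi$ be an admissible profile. Let $G\colon\R^n\to\R\cup\{+\infty\}$ be a
Borel function, with $G(0)=0$ and with domain of positive measure, that
satisfies \eqref{eq:dominance}. Then:
\begin{enumerate}
\item[(i)] Formula \eqref{eq:gibbs} defines a probability measure, and
$\E[\|Z\|]<\infty$.
\item[(ii)] One has
\[
\|\mathfrak m_\delta(G)\|\le\E[\|Z\|]\le\E[\widetilde R]
=\frac{\int_0^\infty r^{n}e^{-\psi(r)/\delta}\,dr}
      {\int_0^\infty r^{n-1}e^{-\psi(r)/\delta}\,dr}.
\]
\item[(iii)] For each $\varepsilon>0$, some proper lower semicontinuous
function $G_\varepsilon$ satisfying the same hypotheses has
$\|\mathfrak m_\delta(G_\varepsilon)\|>\E[\widetilde R]-\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $a:=\E[\widetilde R]$ and write
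$e^{-G(z)/\delta}=h(z)\,e^{-\psi(\|z\|)/\delta}$. By \eqref{eq:dominance}, $h$
is nonincreasing along each ray from the origin. In particular,
$0\le h\le h(0)=1$.

\smallskip\noindent
(i): As $w$ is integrable, $\psi(r_0)>0$ for some $r_0>0$, and convexity gives
$\psi(r)\ge r\psi(r_0)/r_0$ for $r\ge r_0$. Hence $a<\infty$ and, since
$h\le1$, the function $(1+\|z\|)e^{-G(z)/\delta}$ is integrable. The
denominator in \eqref{eq:gibbs} is positive because $\dom G$ is not null.

\smallskip\noindent
(ii): By the definition of $a$, we have $\int_0^\infty(r-a)w(r)\,dr=0$. On each
ray we may therefore subtract the constant $h(a\omega)$ from $h$:
\begin{equation}\label{eq:key}
\begin{aligned}
\int_{\R^n}(\|z\|-a)\,e^{-G(z)/\delta}\,dz
&=\int_{\Sph}\!\int_0^\infty(r-a)\,h(r\omega)\,w(r)\,dr\,d\omega\\
&=\int_{\Sph}\!\int_0^\infty(r-a)\big(h(r\omega)-h(a\omega)\big)\,w(r)\,dr\,d\omega .
\end{aligned}
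\end{equation}
The last integrand is nonpositive, because $h$ is nonincreasing along rays.
Thus $\|\E[Z]\|\le\E[\|Z\|]\le a$.

\smallskip\noindent
(iii): Choose $v\in\Sph$ and $c\in(0,1)$ with $ca>a-\varepsilon$, and set
\begin{equation}\label{eq:cone}
K:=\{z\in\R^n:\langle z,v\rangle\ge c\|z\|\},\qquad
G_\varepsilon:=\psi(\|\cdot\|)+\iota_K .
\end{equation}
Since $K$ is a closed convex cone with $v$ in its interior, $G_\varepsilon$ is
proper, lower semicontinuous, and satisfies the hypotheses. Now
$h=\mathbf 1_K$ is constant on each open ray, so the last integrand in
\eqref{eq:key} vanishes and $\E[\|Z\|]=a$. As $Z\in K$ almost surely,
\[
\|\mathfrak m_\delta(G_\varepsilon)\|\ge\E[\langle Z,v\rangle]
\ge c\,\E[\|Z\|]=ca>a-\varepsilon.\qedhere
\]
\end{proof}

The next two remarks compare this argument with the original one and are not
used later.

\begin{remark}[One sphere suffices]\label{rem:sphere}
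The proof of (ii) uses only that $h$ is bounded and that
$(r-a)(h(r\omega)-h(a\omega))\le0$. These conditions do not imply the tail
comparison $\mathbb P(\|Z\|>t)\le\mathbb P(\widetilde R>t)$ on which
\cite{CPV} relies. For example, let $h=1$ at the origin and on the shell
$a/2\le\|z\|\le3a/4$, and let $h=1/2$ elsewhere. Both conditions hold, so
$\E[\|Z\|]\le a$. However,
\[
\mathbb P(\|Z\|\le a/2)
=\frac{\mathbb P(\widetilde R\le a/2)}{1+\mathbb P(a/2\le\widetilde R\le3a/4)}
<\mathbb P(\widetilde R\le a/2),
\]
and the tail comparison fails at $t=a/2$.
\end{remark}

\begin{remark}[Recovering the stochastic order]
Under the full condition \eqref{eq:dominance}, the same computation does give
the tail comparison \cite[Proposition~4.4]{CPV}. For $t\ge0$, replace
$h(a\omega)$ in \eqref{eq:key} by $h(t\omega)$, and replace the function $r-a$
by $\mathbf 1_{\{r>t\}}-\mathbb P(\widetilde R>t)$. The latter has zero
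integral against $w$, is nonpositive for $r\le t$, and is nonnegative for
$r>t$. The integrand is again nonpositive, so
$\mathbb P(\|Z\|>t)\le\mathbb P(\widetilde R>t)$.
\end{remark}

A translation turns Theorem~\ref{thm:main} into the general proximal estimate
of \cite[Theorem~4.5]{CPV}.

\begin{corollary}\label{cor:reduction}
Let $f\colon\R^n\to\R\cup\{+\infty\}$ be lower semicontinuous with domain of
positive measure, let $\lambda>0$ and $x\in\R^n$, and let $p$ minimize $F_x$.
If $G(z):=F_x(p+z)-F_x(p)$ satisfies \eqref{eq:dominance} for an admissible
profile $\psi$, then
\[
m_\delta(x)-p=\mathfrak m_\delta(G)
\qquad\text{and}\qquad
\|m_\delta(x)-p\|\le\E[\widetilde R].
\]
For $\psi(r)=\frac\mu qr^q$ with $\mu>0$ and $q\ge1$, the constant is
$\E[\widetilde R]=(q\delta/\mu)^{1/q}\,\Gamma(\frac{n+1}{q})/\Gamma(\frac nq)$.
\end{corollary}

\begin{proof}
Substitute $y=p+z$ in \eqref{eq:estimator}, cancel $e^{-F_x(p)/\delta}$, and
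apply Theorem~\ref{thm:main}. For the constant, take $k=n+1$ and $k=n$ in
\[
\int_0^\infty r^{k-1}e^{-\mu r^q/(q\delta)}\,dr
=\frac1q\Big(\frac{q\delta}{\mu}\Big)^{k/q}\,\Gamma\Big(\frac kq\Big).\qedhere
\]
\end{proof}

\section{Sharp Rates for Proximal and Projection Estimators}\label{sec:prox}

In this section, we take a quadratic profile and obtain
\cite[Theorem~5.1]{CPV} together with its version for projections.

\begin{theorem}\label{thm:prox}
Let $\rho\ge0$, $0<\lambda<1/\rho$, $\mu:=1/\lambda-\rho$, and $x\in\R^n$. For
every proper, lower semicontinuous, $\rho$-weakly convex function $f$ whose
domain has an interior point,
\[
\|m_\delta(x)-\prox_{\lambda f}(x)\|
\le\sqrt{\frac{2\delta}{\mu}}\;
\frac{\Gamma\left(\frac{n+1}{2}\right)}{\Gamma\left(\frac n2\right)} .
\]
The right-hand side is the supremum of the left-hand side over all such $f$.
\end{theorem}

\begin{proof}
With $p:=\prox_{\lambda f}(x)$, the function $G:=F_x(p+\cdot)-F_x(p)$ is
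$\mu$-strongly convex and $G\ge G(0)=0$. Proposition~\ref{prop:convex} and
Corollary~\ref{cor:reduction} with $q=2$ give the bound.

Given $\varepsilon>0$, take $K$ and $G_\varepsilon$ from \eqref{eq:cone} with
$\psi(r)=\frac\mu2r^2$, and let
\[
f(y):=\iota_K(y-x)-\frac\rho2\|y-x\|^2 .
\]
This function belongs to the stated class, and $F_x(x+z)=G_\varepsilon(z)$.
Hence $p=x$, and the error equals
$\|\mathfrak m_\delta(G_\varepsilon)\|>\E[\widetilde R]-\varepsilon$.
\end{proof}

\begin{corollary}
Let $x\in\R^n$ and $Y\sim\mathcal N(x,\delta I)$. For every closed convex set
$C\subset\R^n$ with an interior point,
\[
\big\|\E[Y\mid Y\in C]-\proj_C(x)\big\|
\le\sqrt{2\delta}\;
\frac{\Gamma\left(\frac{n+1}{2}\right)}{\Gamma\left(\frac n2\right)} .
\]
The right-hand side is the supremum of the left-hand side over all such $C$.
\end{corollary}

\begin{proof}
This is the case $f=\iota_C$, $\rho=0$, $\lambda=1$ of Theorem~\ref{thm:prox}.
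For $\rho=0$, the nearly extremal functions in its proof are the indicators
$\iota_{x+K}$.
\end{proof}

\section{Conclusions and Perspectives}

Identity \eqref{eq:intro} gives the radial dominance bound when its integrand
is nonpositive, and the optimality of the constant when its integrand vanishes.
It also identifies the equality case: under \eqref{eq:dominance}, one has
$\E[\|Z\|]=\E[\widetilde R]$ if and only if $h(r\omega)=h(a\omega)$ for almost
every $(r,\omega)$.

Convexity of $\psi$ served only to make $\E[\widetilde R]$ finite.
Theorem~\ref{thm:main} therefore holds, with the same proof, for every
continuous $\psi$ with $\psi(0)=0$ and $\int_0^\infty(1+r)w(r)\,dr<\infty$.
This includes the profiles of Student distributions with more than one degree
of freedom. To treat proximal estimators with heavy-tailed perturbations, as
proposed in \cite{CPV}, one would still have to check \eqref{eq:dominance}, or
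the weaker condition of Remark~\ref{rem:sphere}, for the recentered objective.
We do not address that question.

\end{document}
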